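# Exciting Regressors with Vanishing Perturbation: Consistent On-line Estimation under $\mathcal L_p$ Disturbances

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study on-line estimation of $q$ constant parameters from a linear regression with a locally bounded regressor and an additive disturbance. For each given $p\in[1,\infty)$ we construct a filter with $2q^2+3q$ states and fixed initial conditions that generates a new regression. The new regressor is persistently exciting if and only if the original one is interval exciting. For disturbances in $\mathcal L_p$, all states are bounded and a gradient estimator recovers every linear combination of the parameters that the data determine. When all parameters are determined, the error of the new regression is asymptotically within a factor $9^q$ of the worst-case optimum. We also characterize, among solid linear classes of bounded disturbances containing a positive continuous signal, those for which identifiability suffices for consistent causal estimation with unrestricted memory. The class of vanishing disturbances is not one of them.

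## I. Introduction

A gradient estimator for a linear regression equation (LRE) converges exponentially only when the regressor is persistently exciting (PE) [1]. Bobtsov, Yi, Ortega and Astolfi [2] proposed to get around this requirement by filtering the data into a new LRE with a better regressor. Their main result concerns a scalar, bounded, interval exciting (IE) regressor and needs an integrability condition. It gives bounded states and an alternative: either the new regressor is not square integrable, or the filter stays away from a target circle, in which case convergence is not guaranteed.

The disturbance-free problem has since been solved. Korotina et al. [3] obtained a PE regressor from every bounded IE one. Wang et al. [4] showed that IE is equivalent to identifiability and gave a second construction, based on a gradient filter. A least-squares version appears in [5] and a hybrid finite-time estimator in [6]. Under disturbances these schemes provide, in general, bounds on the error and not convergence. Exact or arbitrarily accurate rejection is available for sinusoids [4], and for stationary PE regressors with enough entries uncorrelated with the disturbance [7].

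The principle that identifiability implies on-line consistency thus remains to be examined for perturbed data. If the disturbance is known only to lie in $\mathcal L_p$, the parameters are identifiable exactly when no nontrivial combination of the regressor entries lies in $\mathcal L_p$. For $p=2$ this is the convergence condition of least squares [8], which then solves the problem. For even $p$ one can store all moments of degree $p$ and minimize off-line. We know of no finite-dimensional solution for the other exponents. The deterministic streaming algorithms for $\ell_p$ regression in [9], [10] have memory or distortion that grows with the data length, and the algorithm in [11] is randomized.

Our main contribution is an LRE generator of order $2q^2+3q$ that establishes the principle for each given $p\in[1,\infty)$. It acts directly on vector regressions, a case left open in [2], and assumes only local boundedness of the regressor. It retains the implication from IE to PE of [3]–[5]. In addition, the perturbation of the new LRE vanishes in every identifiable direction. A second result determines how far the principle extends, within a natural family of classes of bounded disturbances and with no limit on memory. It also shows that $p$ must be known, because no scalar estimator realizes the principle for two different classes.

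Several ingredients are borrowed. The use of a fundamental matrix to produce an LRE comes from parameter estimation based observers [12] and from [2], [4]. Our pumping block is a matrix counterpart of the energy pumping in [2], [3], combined with the least-squares identity used in [5]. The triangular gain is modeled on square-root least squares [13], and the estimate for each of its cells is an inequality of Hardy type [14]. The lower bounds use the usual indistinguishability argument [15]. The second result is in the spirit of the topological criterion for hypothesis testing in [16]. Its proof adapts the interval argument for meager ideals [17] and the Occam's razor estimator of [18].

Section II formulates the problem and Section III constructs a new LRE with a free gain. Section IV selects the gain and contains both results. Section V gives analytical examples, and Section VI concludes.

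**Notation.** Signals are measurable and bounded on bounded intervals, and differential equations hold almost everywhere. We write $|\cdot|$ and $|\cdot|_p$ for the Euclidean and $\ell_p$ norms and the matrix norms they induce. For a fixed $p\in[1,\infty)$,

$$\|f\|_t:=\Big(\int_0^t|f|^p\Big)^{1/p},\qquad \langle a\rangle:=|a|^{p-1}\operatorname{sign}(a),$$

where $\langle0\rangle=0$ and $\langle\cdot\rangle$ acts entrywise on vectors. The letter $C$ denotes constants independent of time.

## II. Gradient Estimation from a Perturbed LRE

### A. What the data determine

Consider the LRE

$$w=\psi^\top\theta+d,\tag{1}$$

where $w(t)\in\mathbb R$ and $\psi(t)\in\mathbb R^q$ are measured, and the constant $\theta$ and the signal $d$ are unknown. An *estimator* is any rule that computes $\hat\theta(t)$ from the restriction of $(\psi,w)$ to $[0,t)$. We put $\tilde\theta:=\hat\theta-\theta$ and

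$$\mathcal N_0:=\{v:\psi^\top v=0\text{ a.e.}\},\qquad \mathcal N_p:=\{v:\psi^\top v\in\mathcal L_p\},\qquad \sigma(t):=\min_{|v|_p=1}\|\psi^\top v\|_t .$$

Let $\Pi$ be the orthogonal projector onto $\mathcal N_0^\perp$.

The regressor is IE if $\int_0^{t}\psi\psi^\top>0$ for some $t$. The kernels of these matrices are nested, so they equal $\mathcal N_0$ from some time $t_c$ on. Hence IE is equivalent to $\Pi=I$. A matrix regressor $\Psi$ is PE if $\int_t^{t+T}\Psi^\top\Psi\ge\varepsilon I$ for some $T,\varepsilon>0$ and all $t$.

If $\mathcal N_p=\{0\}$, then $\sigma(t)\to\infty$. Otherwise, for some $C$, the nested compact sets $\{v:|v|_p=1,\ \|\psi^\top v\|_t\le C\}$ would have a common point, which would lie in $\mathcal N_p$.

**Proposition 1.** Fix $\psi$ and any estimator.

- **P1** If $a^\top\tilde\theta\to0$ for all $\theta$ and all $d\in\mathcal L_p$, then $a\perp\mathcal N_p$.
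- **P2** If $\sigma(t)>0$ and $\varepsilon>0$, there are $\theta$ and $d$ with $\|d\|_t=\varepsilon$ and $|\tilde\theta(t)|_p\ge\varepsilon/\sigma(t)$.

*Proof.* For $v\in\mathcal N_p$, the pairs $(\theta,d)=(0,0)$ and $(v,-\psi^\top v)$ give the same data. This proves P1. For P2, let $v$ attain $\sigma(t)$ and take $\theta=\pm\varepsilon v/\sigma(t)$ and $d=-\psi^\top\theta$. Both signs give $w=0$, and one of them gives the stated error. ∎

### B. Behavior of the gradient estimator

We will replace (1) by a new LRE and apply the gradient algorithm to it:

$$Y=\Psi\theta+\delta,\qquad \dot{\hat\theta}=\gamma\Psi^\top(Y-\Psi\hat\theta),\quad\gamma>0.\tag{2}$$

**Proposition 2.** Suppose that $\Psi=\Psi\Pi$, that $\Psi-\Pi$ decays exponentially, and that $\delta$ is bounded. Then $\hat\theta$ is bounded, and $a^\top\tilde\theta\to0$ for every $a\perp\mathcal N_0$ with $a^\top\delta\to0$. If $\delta=0$, then $|\Pi\tilde\theta(t)|\le Ce^{-\gamma t}|\tilde\theta(0)|$.

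*Proof.* The component $(I-\Pi)\tilde\theta$ is constant, and $\epsilon:=\Pi\tilde\theta$ satisfies

$$\dot\epsilon=-\gamma\epsilon-\gamma(\Psi^\top\Psi-\Pi)\epsilon+\gamma\Psi^\top\delta .$$

Since $\Psi^\top\Psi-\Pi$ is integrable, Gronwall's lemma bounds the transition matrix by $Ce^{-\gamma(t-s)}$. This gives boundedness and the last claim. Finally, $a^\top\dot\epsilon=-\gamma a^\top\epsilon+\gamma a^\top\delta+o(1)$, which gives the remaining one. ∎

## III. Construction of the New LRE

The generator has two blocks. The first contains a free gain $k(t)\in\mathbb R^q$ and will reject the disturbance:

$$\dot\xi=k(w-\psi^\top\xi),\quad\xi(0)=0,\qquad\dot\Phi=-k\psi^\top\Phi,\quad\Phi(0)=I.\tag{3}$$

The second pumps whatever excitation has been received. With $\mu>0$ and $\alpha:=1/(1+|\psi|^2)$, it is

$$\begin{aligned}\dot P&=-\mu P(I-P)-\alpha P\psi\psi^\top P,&P(0)&=I,\\ \dot z&=\mu Pz+\alpha P\psi(w-\psi^\top z),&z(0)&=0.\end{aligned}\tag{4}$$

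The outputs are

$$Y:=\xi+\Phi z,\qquad\Psi:=I-\Phi P.\tag{5}$$

**Proposition 3.** For any signal $k$, the system (3)–(4) has a global solution, $0<P\le I$, and

$$Y=\Psi\theta+\delta,\qquad\delta=\eta+\Phi\zeta,\tag{6}$$

where $\dot\eta=k(d-\psi^\top\eta)$, $\eta(0)=0$, and $\zeta:=z-(I-P)\theta$. Moreover, $\Psi=\Psi\Pi$ and

$$\Psi-\Pi=-\Phi P\Pi,\qquad|P(t)\Pi|\le Ce^{-\mu t},\qquad|\zeta(t)|_p\le K\|d\|_t,\tag{7}$$

with $C$ and $K$ depending only on $\psi$, $p$ and $\mu$.

*Proof.* Put $G(t):=\int_0^te^{-\mu s}\alpha\psi\psi^\top ds$. Differentiation shows that the solution of (4) is

$$P=(I+e^{\mu t}G)^{-1},\qquad z=e^{\mu t}P\int_0^te^{-\mu s}\alpha\psi w\,ds .$$

Substituting (1) gives $\zeta=e^{\mu t}P\nu$, where $\nu(t):=\int_0^te^{-\mu s}\alpha\psi d\,ds$. By linearity of (3), $\xi=(I-\Phi)\theta+\eta$. Inserting this and $z=(I-P)\theta+\zeta$ in (5) yields (6).

For $v\in\mathcal N_0$ we have $Pv=\Phi v=v$. This gives $\Psi=\Psi\Pi$ and the identity in (7).

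The symmetric matrix $G(t)$ vanishes on $\mathcal N_0$, and for some $\lambda>0$ it satisfies $G(t)\ge\lambda\Pi$ for all $t\ge t_c$. Therefore

$$|e^{\mu t}P(t)\Pi|\le\max\{e^{\mu t_c},1/\lambda\}\qquad\text{for all }t\ge0 .$$

Finally, $\nu=\Pi\nu$. Since $\alpha|\psi|\le1$, Hölder's inequality gives $|\nu(t)|\le\max\{1,1/\mu\}\|d\|_t$. The bound on $\zeta$ follows. ∎

## IV. Exciting the Regressor and Rejecting the Disturbance

### A. Main result

We generate the gain from an upper triangular matrix $L(t)\in\mathbb R^{q\times q}$:

$$c:=L^\top\psi,\qquad p\dot L=-LB,\quad L(0)=I,\qquad k:=\tfrac2pL\langle c\rangle,\tag{8}$$

where

$$B_{ij}:=\begin{cases}|c_i|^p,&i=j,\\2\langle c_i\rangle c_j,&i<j,\\0,&i>j.\end{cases}$$

As $P$ is symmetric, (3), (4) and (8) have $2q^2+3q$ states in total. We measure errors in the norm

$$N_t(v):=\big(|v|_p^p+\|\psi^\top v\|_t^p\big)^{1/p},\qquad v\in\mathbb R^q,$$

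which satisfies $N_t(v)\ge\max\{1,\sigma(t)\}|v|_p$.

**Proposition 4.** Let $p\in[1,\infty)$ and $\mu>0$, and let $\psi$ and $d$ be locally bounded. The generator (3)–(5), (8) has a unique global solution with the following properties.

- **F1** $|\Psi(t)-\Pi|\le Ce^{-\mu t}$. In particular, $\Psi$ is PE if and only if $\psi$ is IE, and then $\Psi\to I$.
- **F2** $L$, $\Phi$ and $P$ are bounded. If $d\in\mathcal L_p$, so are $\xi$ and $z$.
- **F3** For all $t\ge0$,
$$N_t(\delta(t))\le\big(9^q+\kappa(t)\big)\|d\|_t.\tag{9}$$
The function $\kappa$ is bounded and depends only on $\psi$, $p$ and $\mu$. If $\mathcal N_p=\{0\}$, then $\kappa(t)\to0$.
- **F4** If $d\in\mathcal L_p$, then $\delta$ is bounded and its distance to $\mathcal N_p$ tends to zero.

The key to the proof is that, in the coordinates defined by $L^{-1}$, the filter (3) is a cascade of $q$ scalar cells. Each cell preserves the $\mathcal L_p$ size of its input, stored part included, up to a factor 3 in both directions.

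**Lemma 1.** Equation (8) has a unique global solution, and $U:=L^{-1}$ exists. For any scalar signal $f$ and any solution of $\dot\chi=k(f-\psi^\top\chi)$, the quantities

$$J_0:=\big(|\chi(0)|_p^p+\|f\|_t^p\big)^{1/p},\qquad J_q:=\big(|U(t)\chi(t)|_p^p+\|f-\psi^\top\chi\|_t^p\big)^{1/p}$$

satisfy

$$3^{-q}J_0\le J_q\le3^qJ_0.\tag{10}$$

*Proof.* The $j$th column of $L$ obeys

$$p\dot L_j=-|\psi^\top L_j|^pL_j-2(\psi^\top L_j)s_j,\qquad s_j:=\sum_{i<j}\langle c_i\rangle L_i .$$

The signal $s_j$ is determined by the preceding columns. Given those, the right-hand side is measurable in $t$ and locally Lipschitz in $L_j$, also for $p=1$. Moreover, $p\frac{d}{dt}|L_j|^2\le4|\psi||s_j||L_j|^2$, which excludes finite escape. Induction on $j$ gives existence and uniqueness. Since $B$ is upper triangular, so is $L$, and

$$L_{ii}(t)=\exp\Big(-\frac1p\int_0^t|c_i|^p\Big)>0.\tag{11}$$

Thus $U$ exists, $p\dot U=BU$ and $\psi^\top=c^\top U$. The vector $x:=U\chi$ satisfies

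$$p\dot x=Bx+2\langle c\rangle(f-c^\top x).$$

Define $h_i:=c_ix_i$, $e_0:=f$ and $e_i:=e_{i-1}-h_i$, so that $e_q=f-\psi^\top\chi$. In the $i$th row the terms with $j>i$ cancel, leaving

$$p\dot x_i=\langle c_i\rangle(e_{i-1}+e_i).$$

We have $\frac d{dt}|x_i|^p=p\langle x_i\rangle\dot x_i$ almost everywhere. Hence

$$\frac d{dt}|x_i|^p=2\langle h_i\rangle e_{i-1}-|h_i|^p=2\langle h_i\rangle e_i+|h_i|^p .$$

Young's inequality $2p|h|^{p-1}|e|\le(p-1)|h|^p+2^p|e|^p$ now gives

$$p\frac d{dt}|x_i|^p\le-|h_i|^p+2^p|e_{i-1}|^p,\tag{12}$$

$$-p\frac d{dt}|x_i|^p\le-|h_i|^p+2^p|e_i|^p.\tag{13}$$

Put

$$S_i^-:=\big(|x_i(0)|^p+\|e_{i-1}\|_t^p\big)^{1/p},\qquad S_i^+:=\big(|x_i(t)|^p+\|e_i\|_t^p\big)^{1/p}.$$

Integrating (12) and using $1\le p\le2^p$, we get $(|x_i(t)|^p+\|h_i\|_t^p)^{1/p}\le2S_i^-$. Since $e_i=e_{i-1}-h_i$, Minkowski's inequality gives $S_i^+\le3S_i^-$. In the same way, (13) gives $(|x_i(0)|^p+\|h_i\|_t^p)^{1/p}\le2S_i^+$, and hence $S_i^-\le3S_i^+$.

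For $0\le i\le q$ let

$$J_i^p:=\sum_{j\le i}|x_j(t)|^p+\|e_i\|_t^p+\sum_{j>i}|x_j(0)|^p .$$

This agrees with the definitions of $J_0$ and $J_q$, because $U(0)=I$. The numbers $J_{i-1}^p$ and $J_i^p$ are obtained by adding the same nonnegative quantity to $(S_i^-)^p$ and $(S_i^+)^p$. Therefore

$$J_{i-1}/3\le J_i\le3J_{i-1},\tag{14}$$

and (10) follows. ∎

*Proof of Proposition 4.* Existence and uniqueness follow from Lemma 1 and Proposition 3. We apply (10) three times. The choice $f=\psi^\top v$, $\chi\equiv v$ gives

$$3^{-q}N_t(v)\le|U(t)v|_p\le3^qN_t(v).\tag{15}$$

The choices $f=0$, $\chi=\Phi v$ and $f=d$, $\chi=\eta$ give

$$|U(t)\Phi(t)|_p\le3^q,\qquad|U(t)\eta(t)|_p\le3^q\|d\|_t.\tag{16}$$

By (15),

$$|L(t)|_p\le\frac{3^q}{\max\{1,\sigma(t)\}}.\tag{17}$$

Together with (16), this yields $|\Phi|_p\le9^q$ and $|\eta(t)|_p\le9^q\|d\|_t$.

The estimate in F1 now follows from (7). If $\psi$ is IE, then $\Psi\to I$ and $\Psi$ is PE. If it is not, $\Psi$ annihilates $\mathcal N_0\neq\{0\}$ and is not PE. Claim F2 follows from these bounds, from (7), and from $\xi=(I-\Phi)\theta+\eta$ and $z=(I-P)\theta+\zeta$.

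For F3, combine (6), (7), (15) and (16):

$$N_t(\delta(t))\le3^q|U\eta+U\Phi\zeta|_p\le\big(9^q+3^qK|U\Phi|_p\big)\|d\|_t .$$

Thus (9) holds with $\kappa:=3^qK|U\Phi|_p\le9^qK$.

Suppose that $\mathcal N_p=\{0\}$. Then $\sigma\to\infty$, so $L\to0$ by (17), and (11) gives $\int_0^\infty|c_i|^p=\infty$ for every $i$. Take $f=0$ and $\chi=\Phi v$ in Lemma 1. By (14), every $e_i$ belongs to $\mathcal L_p$. Inequality (12) reads

$$p\frac d{dt}|x_i|^p\le-|c_i|^p|x_i|^p+2^p|e_{i-1}|^p .$$

The damping is not integrable and the forcing is, so $x_i\to0$. Hence $U\Phi\to0$ and $\kappa\to0$.

For F4, let $d\in\mathcal L_p$. By (9), $N_t(\delta(t))\le C$ for all $t$, so $\delta$ is bounded. Let $\delta(t_n)\to v$ with $t_n\to\infty$. For every fixed $T$,

$$\|\psi^\top v\|_T=\lim_n\|\psi^\top\delta(t_n)\|_T\le C .$$

Thus every limit point of $\delta$ lies in $\mathcal N_p$. ∎

Propositions 2 and 4 give the following.

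**Corollary 1.** Apply the estimator (2) to the new LRE.

1. If $d=0$ and $\psi$ is IE, then $|\tilde\theta(t)|\le Ce^{-\gamma t}|\tilde\theta(0)|$.
2. If $d\in\mathcal L_p$, then $\hat\theta$ is bounded and $a^\top\tilde\theta\to0$ for every $a\perp\mathcal N_p$.
3. If $\mathcal N_p=\{0\}$, then $\Psi(t)$ is invertible for large $t$ and, uniformly in $\theta$ and $d$,
$$|\Psi^{-1}(t)Y(t)-\theta|_p\le\big(9^q+o(1)\big)\frac{\|d\|_t}{\sigma(t)} .$$

By P1, no estimator improves the second statement. By P2, none improves the third by more than the factor $9^q+o(1)$. We add four observations.

- For $p=2$ we have $B+B^\top=2cc^\top$, so $LL^\top$ is the least-squares covariance matrix and $k$ is the least-squares gain.

- Since $\psi$ need not be bounded, (1) may first be multiplied by any positive, locally bounded weight $\varrho$. This does not affect IE. The choice $\varrho=e^{\lambda t}$ treats exponentially decaying terms under the exact condition that $\varrho\psi^\top v\notin\mathcal L_p$ for all $v\ne0$. The choice $\varrho=e^{-t}$ gives F1 together with bounded states for every bounded disturbance.

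- Finitely many jumps of $\theta$ amount to a disturbance with compact support. If $\mathcal N_p=\{0\}$ and $d\in\mathcal L_p$, the estimate converges to the final value with no re-initialization.

- The unfavorable alternative in [2, Proposition 3] does occur. With $u$ the product of the regressor and the tuning signal, that design is
$$\dot\Phi_{11}=-u\Phi_{21},\qquad\dot\Phi_{21}=u\Phi_{11}-\tilde V\Phi_{21},\qquad\dot{\tilde V}=-\Phi_{21}^2\tilde V,$$
where $|\Phi_{11}|\le1$, $\Phi_{21}(0)=0$ and $\tilde V(0)=\frac12-\beta>0$. If $A:=\int_0^\infty|u|$, then $|\Phi_{21}(t)|+\int_0^t\tilde V|\Phi_{21}|\le A$, whence $\tilde V\ge\tilde V(0)-A^2$. So $A^2<\frac12-\beta$ forces $\Phi_{21}\in\mathcal L_1\cap\mathcal L_\infty\subset\mathcal L_2$. The case $u=e^{-t}/4$, $\beta=0.4$ shows that Corollary 1 in the arXiv version of [2] fails as stated.

### B. Robustness to other disturbance classes

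We now ask for which disturbances identifiability is enough for consistency. In this subsection all data are bounded, and estimators may have arbitrary memory.

A *class* is a proper linear subspace $\mathcal D$ of the bounded signals with two properties. It is solid, meaning that $|f|\le|d|$ and $d\in\mathcal D$ imply $f\in\mathcal D$. It also contains a continuous, strictly positive signal. Consequently $1\notin\mathcal D$, and $\mathcal D$ contains every bounded signal with compact support.

An estimator is *complete* for $\mathcal D$ if $\hat\theta\to\theta$ for all $\theta$, all $d\in\mathcal D$ and all bounded $\psi$ such that

$$\psi^\top v\notin\mathcal D\qquad\text{for all }v\ne0.\tag{18}$$

Condition (18) is necessary for consistency, by the argument for P1. A causal generator that delivers a bounded PE regressor and a vanishing perturbation under (18) yields a complete estimator through (2). Conversely, a complete estimator yields such a generator, with $\Psi=I$ and $Y=\hat\theta$.

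A *gauge* for $\mathcal D$ is a sequence of functionals $\rho_n(f)\in[0,\infty)$, each depending only on $f|_{[0,n)}$, such that for bounded $f$

$$f\in\mathcal D\iff\sup_n\rho_n(f)<\infty .$$

**Proposition 5.** For a class $\mathcal D$ the following are equivalent.

1. A complete estimator exists for every $q$.
2. A complete estimator exists for $q=1$.
3. $\mathcal D$ has a gauge.

Moreover, for $q=1$ an estimator is complete for at most one class.

*Proof.* Clearly 1 implies 2.

*2 implies 3.* Fix an integer $n\ge0$ and take $\psi=1$. Consider the $2^n$ outputs that equal $0$ or $1$ on each interval $[j,j+1)$ with $j<n$, and equal $1$ on $[n,\infty)$. Each corresponds to $\theta=1$ and a disturbance with compact support. So there is a least integer $\tau(n)>n$ such that $\hat\theta(\tau(n))>\frac12$ for all of them.

If $E$ is a union of infinitely many intervals $[n,\tau(n))$, then

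$$\mathbf 1_E\notin\mathcal D.\tag{19}$$

Indeed, by causality the data $(1,\mathbf 1_E)$ give $\hat\theta>\frac12$ at arbitrarily large times, whereas $\mathbf 1_E\in\mathcal D$ would imply $\hat\theta\to0$.

Given a bounded $f$, we build data by alternating two phases, starting with a test at time $0$.

- In a *test*, apply $(\psi,w)=(f,0)$ until the first later integer time $n$ at which $\hat\theta(n)<\frac12$.
- Then apply $(\psi,w)=(1,1)$ on $[n,\tau(n))$, and start a new test.

Let $\rho_n(f)$ be the number of tests ended by time $n$. It depends only on $f|_{[0,n)}$.

Suppose $f\notin\mathcal D$. If a test never ended, then $\psi\notin\mathcal D$ and $w$ would have compact support. Completeness with $\theta=0$ would give $\hat\theta\to0$, which ends the test. Hence $\rho_n(f)\to\infty$.

Suppose $f\in\mathcal D$ and infinitely many tests end. By (19) and solidity, $\psi\notin\mathcal D$. Also $|w-\psi|\le|f|$, so $w-\psi\in\mathcal D$. Completeness with $\theta=1$ gives $\hat\theta\to1$, although $\hat\theta<\frac12$ at the end of each test. This contradiction shows that $\rho_n(f)$ is bounded.

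Thus $(\rho_n)$ is a gauge. It was defined from the estimator alone and it determines $\mathcal D$. This also proves the last claim.

*3 implies 1.* Replacing $\rho_n$ by $\max_{j\le n}\rho_j$, we may assume that it is nondecreasing in $n$. Let $b\in\mathcal D$ be continuous and positive. Choose integers $0\le m_0<m_1<\cdots$ with $2^{-m_j}\le\min_{[j,j+1]}b$.

A *chain* is a finite or infinite sequence $Q_0\supset Q_1\supset\cdots$ of closed dyadic cubes in $\mathbb R^q$, where $Q_j$ has side $2^{-m_j}$ and center $v_j$. Its residual is $r:=w-\psi^\top v_j$ on $[j,j+1)$. The cost of a chain of length $n$ is $|v_0|+\rho_n(r)$. Only finitely many chains of length $n$ have cost below a given bound, so a minimizer exists. Select one by a fixed rule and put $\hat\theta:=v_{n-1}$ on $[n,n+1)$, with $\hat\theta:=0$ on $[0,1)$. This rule is causal.

An infinite chain shrinks to a point $v$, and

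$$|r-(w-\psi^\top v)|\le\sqrt q\,\sup_t|\psi(t)|\;b .$$

So its initial segments have bounded cost if and only if $d+\psi^\top(\theta-v)\in\mathcal D$. By (18), this happens if and only if $v=\theta$.

Comparison with a chain shrinking to $\theta$ shows that all the minimizers have cost at most some $C$. By monotonicity, so do their initial segments. Each cube has finitely many children, and $|v_0|\le C$. Hence any subsequence of minimizers has a further subsequence along which, for every $j$, the $j$th cube is eventually constant. The limiting chain has bounded cost, so it shrinks to $\theta$. The estimates along this subsequence eventually lie in each of its cubes, so they tend to $\theta$. Therefore $\hat\theta\to\theta$. ∎

The classes $\mathcal L_p\cap\mathcal L_\infty$, $0<p<\infty$, have the gauge $\int_0^n|f|^p$. The signals that decay exponentially at an unknown rate have the gauge $\inf\{s\ge1:|f(t)|\le se^{-t/s}\text{ on }[0,n)\}$. The next result gives two limitations.

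**Corollary 2.**

1. If a class contains all bounded signals that tend to zero, it has no complete estimator for $q=1$.
2. A scalar estimator that is complete for some class is unbounded for some bounded IE regressor and some bounded disturbance.

*Proof.* For the first claim, suppose a gauge exists. For $j=1,2,\dots$, keep $f=1/j$ until a later integer time $n$ with $\rho_n(f)>j$. Each stage ends, because a signal that is eventually a nonzero constant is outside the class. The resulting $f$ tends to zero and has an unbounded gauge, a contradiction.

For the second, apply $(\psi,w)=(1/j,1)$ until a later integer time at which $\hat\theta>j-1$, for $j=1,2,\dots$. Each stage ends, by completeness with $\theta=j$. The resulting data satisfy (1) with $\theta=0$ and $d=1$, and $\hat\theta$ is unbounded. ∎

Thus boundedness under all bounded disturbances and completeness are incompatible. The weight $\varrho$ above lets the designer choose between them.

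## V. Examples

The following examples are computed analytically. In each one $d\in\mathcal L_p$ and $\mathcal N_p=\{0\}$, so Corollary 1 gives $\hat\theta\to\theta$.

**Least squares, $p=1$.** Let $\psi=1/(1+t)$ and $d=e^{-t}$. The least-squares error $\int_0^t\psi d\big/\int_0^t\psi^2$ has a positive limit. For the new LRE, $\sigma(t)=\ln(1+t)$ and $\delta(t)=O(1/\ln t)$.

**Least squares, $p=4$.** Let $\psi=1$ and $d=0$ on the intervals $[2^j,2^j+1)$, and let $\psi=d=(1+t)^{-1/3}$ elsewhere. Both $\int_0^t\psi d$ and $\int_0^t\psi^2$ are asymptotic to $3t^{1/3}$, so the least-squares error tends to $1$. These two failures are instances of Proposition 5: scalar least squares is complete for $\mathcal L_2\cap\mathcal L_\infty$, and therefore for no other class.

**Gradient filter, any $p$.** Let $\psi=(\cos\varphi,\sin\varphi)^\top$ with $\varphi=\ln(1+t)$. Use (3) with $k=g\psi$ and a constant $g>0$, which gives the LRE $\xi=(I-\Phi)\theta+\eta$ underlying [4]. Fix $T\ge2/g$ and put $\psi_\perp:=(-\sin\varphi,\cos\varphi)^\top$.

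Let $d=\psi^\top v$ on $[0,T]$ and $d=0$ afterwards. Then $\eta(T)=(I-\Phi(T))v$. The matrix $I-\Phi(T)$ is invertible, because $\psi$ is exciting on $[0,T]$. So we can choose $v$ with $\eta(T)=\psi_\perp(T)$.

For $t\ge T$ we have $|\eta|\le1$, and the components $\eta_1:=\psi^\top\eta$ and $\eta_2:=\psi_\perp^\top\eta$ satisfy

$$\dot\eta_1=-g\eta_1+\dot\varphi\eta_2,\qquad\dot\eta_2=-\dot\varphi\eta_1 .$$

Since $\eta_1(T)=0$, the first equation gives $\int_T^\infty\eta_1^2\le g^{-2}\int_T^\infty\dot\varphi^2$. The second then gives

$$|\eta_2(t)-1|\le\frac1g\int_T^\infty\dot\varphi^2=\frac1{g(1+T)}<\frac12 .$$

A disturbance with compact support therefore leaves a permanent perturbation in that LRE.

## VI. Conclusions and Future Research

For each given $p\in[1,\infty)$ we have constructed a finite-dimensional generator that turns an IE regressor into a PE one. It removes an $\mathcal L_p$ disturbance from every direction in which removal is possible. Among the classes of Section IV-B, the existence of a gauge decides whether identifiability suffices for on-line consistency.

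Three questions remain. The estimator in Proposition 5 stores all past data, and we do not know which classes beyond weighted $\mathcal L_p$ spaces admit a finite-dimensional one. The factor $9^q$ comes from treating the cells separately, and we do not know whether a generator of the same order can make it polynomial in $q$. Finally, as in [2], the filters start from prescribed initial conditions, and the effect of errors in their states has not been analyzed.
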